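\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Discrete-Time Mean-Variance Strategy under\\ Arbitrary Volatility Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the discrete-time mean-variance problem without serial
independence. The excess return has a constant conditional mean and a given
one-period distribution, and its volatility may cluster in any way. For every
distribution with finite variance under which losses are possible, we find the
growth exponent of the best guaranteed Sharpe ratio, with its exact constant.
We construct a feedback policy and a stationary market that attain it. The
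exponential growth of the independent model survives only for bounded returns.
For a normal distribution, the squared Sharpe ratio over $T$ periods is
$\exp\{(\sqrt{4\ln2-2}+o(1))(a/\sigma)\sqrt T\}$. For power tails of indices
$\alpha\le\beta$, it has exact order $T^{\beta(\alpha-1)/(\alpha+\beta-2)}$.
A model-free algorithm attains this order, while the classical policy has
unbounded worst-case variance.
\end{abstract}

\section{Introduction}

Markowitz (1952) posed portfolio selection as a trade-off between the mean and
the variance of wealth. Li and Ng (2000) solved the multi-period mean-variance
(MV) problem for independent returns, and Zhou and Li (2000) solved it in
continuous time. In both models the squared Sharpe ratio of terminal wealth
grows exponentially with the horizon, whereas a constant position gives only
linear growth.

Reinforcement learning (RL) aims to obtain this gain with little knowledge of
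the market. Wang and Zhou (2020) introduced an exploratory MV model for a
geometric Brownian motion, and Huang, Jia and Zhou (2024) proved a regret bound
in Black--Scholes markets. Cui, Li, Shi and Zhao (2023) argued that weaker
assumptions are needed, pointing to the skewness and fat tails of index returns.
They solved the discrete-time exploratory problem for independent returns with
an arbitrary distribution. Their solution depends on two moments only, so
skewness and tails play no part in it. Observed returns, however, are not
independent: they are nearly uncorrelated, but their volatility clusters
(Cont, 2001). This raises the question studied here. How much of the dynamic
gain follows from the distribution of returns, if nothing is assumed about the
dynamics of volatility?

For a fully specified model with dependence, the MV problem is solved by
variance-optimal hedging (Schweizer, 1995; \v Cern\'y and Kallsen, 2007).
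Ismail and Pham (2019) treated ambiguous volatility with values in a compact
set, and Pham, Wei and Zhou (2022) treated ambiguous drift and correlation. In
the volatility model of Ismail and Pham the worst case is a constant, and growth
remains exponential. Kardaras and Robertson (2021) studied robust growth given
an invariant law, but they fixed the volatility and left the drift unknown.

The closest probabilistic results concern large deviations of martingales.
Lesigne and Voln\'y (2001) bounded the probability that a sum of $n$ martingale
differences exceeds $n$. The bound is $O(n^{-p/2})$ under $p$-th moments and
$\exp(-cn^{1/3})$ under exponential moments, and both powers are optimal. Fan,
Grama and Liu (2012) found the optimal power under other exponential moment
conditions, with constants $1/16$ and $3$ in their two bounds. Their example
draws a random volatility and keeps it forever. The same powers reappear below
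for symmetric distributions. We also use the pairing of the two tails of a
centered law, which was studied by Pinelis (2009), and the bound of Hansen and
Jagannathan (1991).

Our first contribution is a formula for the exponent of the best guaranteed
Sharpe ratio. It needs no regularity of the return distribution, and its
constant is exact. Constant volatility is in general not the worst case. In the
least favorable market that we construct, volatility rises in steps after
losses. The optimal policy is a nonlinear feedback of wealth.

Our second contribution concerns power tails. We determine the Sharpe ratio up
to a constant factor and show how the two tail indices combine. The rate is
attained by an algorithm that learns the mean and estimates no volatility model.

Section 2 formulates the problem and states the main theorem. Section 3 gives
the policy and the algorithm. Section 4 compares them with the classical policy
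and works out examples, and Section 5 concludes. The theorems are proved in the
appendices.

\section{Discrete-Time Mean-Variance Problem without Independence}

\subsection{Classic discrete-time mean-variance problem}

There is a risk-free asset with gross return $r_f>0$, and a risky asset whose
excess return $r_t$ has mean $a>0$ and variance $\sigma^2\in(0,\infty)$.
Holding the amount $u_t$ of the risky asset gives
\[
x_{t+1}=r_fx_t+r_tu_t,\qquad t=0,\dots,T-1 .
\]
The investor minimizes $\Var(x_T)$ subject to $\E x_T=b$, where $b>r_f^Tx_0$.
This amounts to maximizing the Sharpe ratio
\[
\SR=(\E x_T-r_f^Tx_0)/\sqrt{\Var(x_T)} .
\]
We put $\SR=0$ if $x_T\notin L^2$, and $0/0=0$. For a Lagrange multiplier
$w>r_f^Tx_0$, define the normalized gap and position
\[
Z_t=\frac{w-r_f^{T-t}x_t}{w-r_f^Tx_0},\qquad
\tilde u_t=\frac{r_f^{T-1-t}u_t}{w-r_f^Tx_0}.
\]
Then $Z_0=1$ and $Z_{t+1}=Z_t-\tilde u_tr_t$. For independent returns, the
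optimal policy and its value are (Li and Ng, 2000)
\begin{equation}\label{ling}
\tilde u_t=\frac{a}{a^2+\sigma^2}\,Z_t,\qquad
1+\SR^2=\Big(1+\frac{a^2}{\sigma^2}\Big)^T .
\end{equation}
The exploratory policy of Cui et al.\ (2023) adds independent centered Gaussian
noise to this position.

\subsection{Mean-variance problem with a given return distribution}

Let $F$ be a law with mean $0$ and variance $\sigma^2$. Let $y_*\le\infty$ and
$-z_*\ge-\infty$ be the endpoints of its support. We assume throughout that
$z_*>a$, which says that negative excess returns are possible. A \emph{market}
$P$ is a process with $\mathcal F_{t+1}$-measurable $r_t$ such that
\begin{equation}\label{market}
r_t=a+\eps_t,\qquad \E[\eps_t\mid\mathcal F_t]=0,\qquad \eps_t\sim F
\quad\text{for every }t .
\end{equation}
This includes all stationary GARCH and stochastic volatility models with
conditional mean $a$ and this marginal law.

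A policy chooses $u_t$ as a function of past returns and of an independent
random seed, so exploratory policies are allowed. Define
\[
S_T=\sup_u\,\inf_P\,\SR,\qquad
\overline S_T=\inf_{P\ \mathrm{stationary}}\,\sup_u\,\SR .
\]
In $S_T$ the investor knows only $a$ and $F$. In $\overline S_T$ the market is
strictly stationary and the investor is told its whole law. Clearly
$0\le S_T\le\overline S_T$.

A \emph{regime} is a nonzero measure $\nu$ with $0\le\nu\le F$ and
$\int\eps\,d\nu=0$. It is a part of the return distribution that has the same
mean as the whole. Its mass is $|\nu|$ and its variance is
$\int\eps^2d\nu/|\nu|$. Put
\[
m(v)=\sup\{|\nu|:\ \nu\text{ is a regime of variance at least }v\},
\qquad \Lambda(v)=-\ln m(v).
\]
If $F$ has unbounded support, let $\delta=a/z_*-a/y_*<1$, and for $q\in[0,1]$
let
\[
\omega(q)=
\begin{cases}
q/(2-q), & \delta=0,\\[2pt]
\delta^{-2}\big[(2-q)\big((1-\delta)^{2/(2-q)}-1\big)+2\delta\big], & \delta\ne0 .
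\end{cases}
\]
The case $\delta=0$ is that of two unbounded tails. The function $\omega$
increases from $0$ to $1$.

\begin{theorem}\label{main}
If $F$ has unbounded support, then as $T\to\infty$,
\begin{equation}\label{G}
\ln(1+S_T^2)\sim\ln(1+\overline S_T^{\,2})\sim
G_T:=\inf_{c>0}\Big\{\frac{a^2T}{c}+\int_0^1\Lambda\big(c\,\omega(q)\big)\,dq\Big\}.
\end{equation}
Moreover, $G_T\ge\ln T-O(1)$ and $G_T=o(T)$. If $F$ has bounded support, both
logarithms are asymptotic to $T\ln(1+a^2/(y_*z_*))$.
\end{theorem}

Two consequences deserve comment. First, exponential growth is lost for every
unbounded distribution, including the normal one. The rate that replaces it is
determined by the tails. Second, $S_T$ and $\overline S_T$ have the same
exponent. The loss persists when the law of the market is known, so no amount
of training or exploration can remove it.

The theorem also gives the efficient frontier. For unbounded $F$, the smallest
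worst-case variance among policies with $\E x_T\ge b$ in every market is
\[
(b-r_f^Tx_0)^2\,e^{-(1+o(1))G_T}.
\]
The lower bound follows from \eqref{G}. For the upper bound, use
Theorem~\ref{policy} below and choose $w$ by
$(w-r_f^Tx_0)(1-\sup_P\|Z_T\|_2)=b-r_f^Tx_0$.

\section{Discrete-Time Algorithm}

\subsection{An asymptotically optimal feedback policy}\label{sec:policy}

Let $F$ be unbounded. Dividing returns by $a$ changes neither Sharpe ratios nor
$G_T$, so in this subsection we take $a=1$.

For $v>0$, choose $\gamma\in\mathbb R$ minimizing
$\int(\eps^2-\gamma\eps-v)_+\,dF$. Factor the quadratic as
$(\eps-y_v)(\eps+z_v)$, where $y_v,z_v>0$ and $y_vz_v=v$. For $y>0$, $z>1$,
$q\in(0,1]$ and $\rho=2/(2-q)$, define the gain
\[
K(y,z,q)=\frac{(1+1/y)^{\rho-1}-(1-1/z)^{\rho-1}}
{y(1+1/y)^{\rho}+z(1-1/z)^{\rho}} .
\]

The policy has a tolerance $\eta\in(0,1/4)$ and two large constants $v_0$ and
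$B$. Take a smooth nondecreasing function $\tilde\Lambda$ on $(0,\infty)$ with
\[
\min\{\Lambda((1-\eta)v),\,G_T/\eta\}\le\tilde\Lambda(v)
\le\min\{\Lambda(v),\,G_T/\eta\}.
\]
One is obtained by averaging the right side over $[(1-\eta)v,v]$ with a smooth
kernel. Put $\ell(v)=B\ln v+\tilde\Lambda(v)$ and
\begin{equation}\label{H}
H_t(v)=\min_{c\ge v}\Big\{\frac{(1-2\eta)(T-t)}{c}
+\int_0^1\ell\big(\max\{v,c\,\omega(q)\}\big)\,dq\Big\}.
\end{equation}
The minimizer $c_t(v)$ is unique, and $H_t$ increases continuously to infinity
(Appendix~\ref{app:policy}). Let $H^*=H_0(v_0)$, and let $\mathcal G$ be the
grid of all $v\in[v_0,T]$ for which $\ell(v)-\ell(v_0)$ is an integer.

At time $t$, compute the \emph{variance level}
\[
v_t=\min\{v\ge v_0:\ \ln Z_t^2+H^*\le H_t(v)\}.
\]
If $v_t>T$, stop trading for good. Otherwise let $\bar v$ be the largest grid
point not exceeding $v_t$, let $q=\omega^{-1}(v_t/c_{t+1}(v_t))$, and hold
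\begin{equation}\label{feedback}
\tilde u_t=K(y_{\bar v},z_{\bar v},q)\,Z_t .
\end{equation}

\begin{theorem}\label{policy}
There is a constant $C$, depending only on $a$ and $F$, with the following
property. For every $\eta\in(0,1/4)$ and all sufficiently large $v_0$ and $B$,
the policy \eqref{feedback} satisfies
\[
\sup_P\E Z_T^2\le e^{-(1-C\eta)G_T}\qquad\text{for all large }T .
\]
\end{theorem}

The policy does not estimate volatility. It guards against a larger variance
when the gap is larger. A large gap is a rare event, and \eqref{market} allows
high volatility to be concentrated on rare events.

\subsection{Algorithm design for power tails}

We say that $F$ has \emph{tail indices} $2<\alpha\le\beta$ if one of
$F((x,\infty))$ and $F((-\infty,-x))$ is $\asymp x^{-\alpha}$ as $x\to\infty$
and the other is $\asymp x^{-\beta}$. Here $\asymp$ means equality up to
constant factors. We allow $\beta=\infty$, meaning that the support is bounded
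on that side. Put
\[
\kappa=\frac{\beta(\alpha-1)}{\alpha+\beta-2},
\]
with $\kappa=\alpha-1$ if $\beta=\infty$. Then
$1<\alpha/2\le\kappa\le\alpha-1$. The next algorithm needs only a lower bound
on $a$ and an upper bound on $\kappa$.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $a_0\in(0,a]$ and an
integer $k>\kappa$.
\begin{enumerate}
\item Form consecutive blocks $0,1,\dots,k$ of $n=\lfloor T/(k+1)\rfloor$
periods each. Do not trade in any remaining periods.
\item Do not trade in block $0$. Let $\hat a$ be the larger of $a_0$ and the
average excess return in that block.
\item At the start of each later block, observe the gap $Z$. Throughout that
block, hold
\[
\tilde u=\frac{\max\{-1,\min\{Z,1\}\}}{n\hat a}.
\]
\end{enumerate}

\begin{theorem}\label{power}
If $F$ has tail indices $\alpha\le\beta$, then
$S_T^2\asymp\overline S_T^{\,2}\asymp T^{\kappa}$. Algorithm 1 satisfies
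$\sup_P\E Z_T^2=O(T^{-\kappa})$, and so attains this order.
\end{theorem}

\section{Comparison and Examples}

\subsection{The Gaussian policy of Cui et al.\ (2023)}\label{sec:frozen}

Every regime $\nu$ defines a stationary \emph{frozen market}. With probability
$|\nu|$, all the $\eps_t$ are independent with law $\nu/|\nu|$. Otherwise they
are independent with law $(F-\nu)/(1-|\nu|)$.

Suppose $\nu$ has variance at least $v$. Run the policy \eqref{ling} in this
market, with or without exploration noise, and write $K=a/(a^2+\sigma^2)$.
Given the returns, the mean of $Z_T$ is $\prod_t(1-Kr_t)$. Hence
\[
\E Z_T=(1-Ka)^T\in(0,1),\qquad \E Z_T^2\ge|\nu|\,(K^2v)^T .
\]
For unbounded $F$ we may take $v>K^{-2}$, so the Sharpe ratio of this policy in
the frozen market tends to zero as $T\to\infty$.

For power tails, $m(v)\asymp v^{-\kappa}$ (Appendix~\ref{app:power}). Letting
$v\to\infty$ shows that the worst-case variance of the policy is infinite as
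soon as $T>\kappa$. If both tails have index $10$, as for a $t$ distribution
with ten degrees of freedom, this happens from six periods on. Algorithm 1 then
guarantees a squared Sharpe ratio of order $T^5$.

\subsection{Standard return distributions}

Table 1 lists the exponent for several laws, with $\Theta=a^2T/\sigma^2$. Under
independence, every entry would be $T\ln(1+a^2/\sigma^2)$.

\begin{table}[h]
\centering
\caption{Growth of the best guaranteed Sharpe ratio}
\medskip
\begin{tabular}{lcc}
\toprule
Distribution & $\Lambda(v)\sim$ & $\ln(1+S_T^2)\sim$\\
\midrule
Normal & $v/(2\sigma^2)$ & $\sqrt{(4\ln2-2)\,\Theta}$\\
Laplace & $\sqrt{2v}/\sigma$ & $\tfrac32\big((\pi-2)^2\Theta\big)^{1/3}$\\
Lognormal, log-variance $s^2$ & $(\ln v)^2/(2s^2)$ & $(\ln T)^2/(2s^2)$\\
Two tails of index $\alpha$ & $\tfrac\alpha2\ln v$ & $\tfrac\alpha2\ln T$\\
Bounded below, right tail of index $\alpha$ & $(\alpha-1)\ln v$ & $(\alpha-1)\ln T$\\
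\bottomrule
\end{tabular}
\end{table}

The first two rows use the bounds
$F(\eps^2\ge v)\le m(v)\le\int(\eps^2-v+1)_+\,dF$, valid for symmetric $F$,
together with $\int_0^1\omega=2\ln2-1$ and $\int_0^1\sqrt\omega=\pi/2-1$. The
other rows use the two bounds on $m$ at the start of Appendix~\ref{app:power}.

For the normal law the exponent is about $0.879\sqrt\Theta$. The bound
\eqref{frozen} below, which comes from frozen markets, gives only
$\sqrt{2\Theta}$.

\section{Conclusion}

We have determined what the distribution of returns guarantees to a dynamic MV
investor when volatility may cluster arbitrarily. Under independence only two
moments matter. Without it, the tails determine the growth of the Sharpe ratio
through formula \eqref{G}, and the classical linear feedback can lose all of
its gain. A nonlinear feedback attains the best exponent, and for power tails a
simple model-free rule attains the best order.

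The results are asymptotic in the horizon and are not numerical predictions for
short horizons. They concern one risky asset with a constant conditional mean.
The policy with the exact constant uses $F$. Whether that constant can be
attained for an unknown light-tailed $F$ remains open.

\appendix

\section{Preliminary Lemmas}

In Appendices A--C we take $a=1$, so that $r_t=1+\eps_t$ and $z_*>1$. In the
first two lemmas $F$ is unbounded. Put
\[
\psi_v(\eps)=\big((\eps-y_v)(\eps+z_v)\big)_+,\qquad \Pi(v)=\int\psi_v\,dF .
\]

\begin{lemma}\label{regime}
For each $v>0$ there is a regime $\nu_v$ of variance at least $v$ that vanishes
on $(-z_v,y_v)$, and the following hold.
\begin{enumerate}
\item[(i)] $y_v\le y_*$, $z_v\le z_*$, and $(y_v,z_v)\to(y_*,z_*)$ as
$v\to\infty$.
\item[(ii)] $0<\Pi(v)\le v\,m(v)$ for $v\ge\sigma^2$.
\item[(iii)] $(v'-v)\,m(v')\le\Pi(v)\le\Pi(c)+c\,|\nu_v|$ for $v<v'\le c$.
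\end{enumerate}
\end{lemma}

\begin{proof}
The function $\gamma\mapsto\int(\eps^2-\gamma\eps-v)_+\,dF$ is convex and
coercive, so it has a minimizer. The first-order condition gives a function
$\phi$ with values in $[0,1]$ and $\int\eps\phi\,dF=0$, which equals $0$ on
$(-z_v,y_v)$ and $1$ outside $[-z_v,y_v]$. Let $\nu_v=\phi F$. Since $F$ is
unbounded, $\nu_v\ne0$ and $\Pi(v)>0$.

The measure $\nu_v$ charges both half-lines, so $y_v\le y_*$ and $z_v\le z_*$.
Also
\[
\int\eps_+\,d\nu_v=\int\eps_-\,d\nu_v\le\frac{\sigma^2}{\max\{y_v,z_v\}}
\le\frac{\sigma^2}{\sqrt v}\to0 .
\]
As $\nu_v=F$ outside $[-z_v,y_v]$, this proves (i).

Every regime $\nu$ satisfies $\Pi(v)\ge\int(\eps^2-v)\,d\nu$, with equality for
$\nu=\nu_v$. Thus $\nu_v$ has variance at least $v$. Applying the inequality to
regimes of variance at least $v'$, and at level $c$ to $\nu_v$, gives (iii).

If $v\ge\sigma^2$, then by continuity some regime $\nu=\nu_v+s(F-\nu_v)$ with
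$s\in[0,1]$ has variance exactly $v$. Hence
$\Pi(v)\le\int\eps^2\,d\nu=v|\nu|\le v\,m(v)$.
\end{proof}

In particular $\Lambda$ is finite. Since $G_T\le T/c+\Lambda(c)$ for every $c$,
we have $G_T=o(T)$.

\begin{lemma}\label{twopoint}
The function $\omega$ is smooth and convex on $[0,1]$, with $\omega(0)=0$,
$\omega(1)=1$ and $1/C_0\le\omega'\le C_0$ for some $C_0\ge1$.

Let $\eps$ have the centered law on $\{y,-z\}$, where $z>1$, and put
$d=1-\eps/(yz)$. Let $q\in(0,1]$, $\rho=2/(2-q)$, $p=2/q$ and $K=K(y,z,q)$.
Then $d>0$, $\E d=1$, $\E[d(1+\eps)]=0$ and
\begin{equation}\label{holder}
\E|1-K(1+\eps)|^p=\|d\|_\rho^{-p}.
\end{equation}
As $(y,z)\to(y_*,z_*)$, uniformly in $q$,
\begin{equation}\label{renyi}
\ln\|d\|_\rho=(1+o(1))\frac{\omega(q)}{2yz},\qquad 0<K\le\frac{Cq}{yz},
\end{equation}
where $C$ depends only on $F$.
\end{lemma}

\begin{proof}
For $\xi<1$ put $I(\xi,\rho)=\int_0^1(1-s)(1-s\xi)^{\rho-2}\,ds>0$. Taylor's
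formula gives
\[
(1-\xi)^\rho-1+\rho\xi=\rho(\rho-1)\,\xi^2I(\xi,\rho).
\]
Therefore $\omega(q)=2(\rho-1)I(\delta,\rho)$. This shows that $\omega$ is
smooth, has the stated endpoint values, and has $\omega'(0)=I(\delta,1)>0$.
Convexity follows from the definition, because $s\mapsto se^{\lambda/s}$ is
convex on $s>0$ for every real $\lambda$.

The variable $d$ equals $1-1/z$ with probability $z/(y+z)$, and $1+1/y$
otherwise. Its first three properties are immediate, and
\[
\E d^\rho-1=\frac{\rho(\rho-1)}{yz}
\Big[\frac{y}{y+z}I(1/z,\rho)+\frac{z}{y+z}I(-1/y,\rho)\Big].
\]
At least one of $y_*,z_*$ is infinite, so the bracket tends to $I(\delta,\rho)$
uniformly in $\rho\in[1,2]$. This gives the first part of \eqref{renyi}.

The denominator of $K$ is $(y+z)\E d^\rho\ge y+z$. By the mean value theorem,
its numerator is at most $C(\rho-1)(1/y+1/z)$. Since $\rho-1\le q$, the second
part follows.

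Finally, $1-K(1+\eps)$ and $d^{\rho-1}/\E d^\rho$ have the same slope between
the two points, and both have expectation $1$ when multiplied by $d$. They are
therefore equal. Since $p(\rho-1)=\rho$, we obtain \eqref{holder}.
\end{proof}

Since $m(v)\le\sigma^2/v$ and $\int_0^1\ln\omega>-\infty$, we also have
\[
G_T\ge\inf_c\{T/c+\ln c\}-O(1)=\ln T-O(1).
\]

The last lemma is standard. Part (ii) is the Hansen--Jagannathan bound. We write
$\E_t=\E[\,\cdot\mid\mathcal F_t]$.

\begin{lemma}\label{dual}
(i) If $\E Z_T^2<1$, then $\SR>0$ and $1+\SR^2\ge1/\E Z_T^2$.

(ii) Let $\Omega_0\in\mathcal F_0$ have positive probability. Suppose that on
$\Omega_0$ the conditional variances are bounded away from zero, and that there
are $\mathcal F_{t+1}$-measurable $d_t$ with $\E_td_t=1$, $\E_t[d_tr_t]=0$ and
$\E_td_t^2$ bounded. Then every policy satisfies
\[
1+\SR^2\le\frac1{P(\Omega_0)}\,\E\Big[\prod_{t<T}d_t^2\,\Big|\,\Omega_0\Big].
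\]
\end{lemma}

\begin{proof}
Let $X_t=1-Z_t$ be the normalized gain. In (i) we have $\E X_T>0$, and the claim
follows from $\min_s\E(1-sX_T)^2=1/(1+\SR^2)$.

For (ii), include the seed in $\mathcal F_0$ and assume $X_T\in L^2$. On
$\Omega_0$, the quantity
\[
\E_tX_{t+1}^2=(X_t+\tilde u_t)^2+\tilde u_t^2\,\E_t\eps_t^2
\]
is at least a positive constant times $X_t^2+\tilde u_t^2$. By backward
induction, all $X_t$ and $\tilde u_t$ are square integrable on $\Omega_0$. Put
$D_t=P(\Omega_0)^{-1}\mathbf 1_{\Omega_0}\prod_{s<t}d_s$. Then $D_t$ and
$D_tX_t$ are martingales. Hence $\E X_T=-\mathrm{Cov}(D_T,X_T)$, and
Cauchy--Schwarz gives $1+\SR^2\le\E D_T^2$.
\end{proof}

Apply (ii) to a frozen market of Section~\ref{sec:frozen}. Take
$d_t=1-\eps_t/v'$, where $v'\ge v$ is the variance of the regime. This gives
\begin{equation}\label{frozen}
1+\overline S_T^{\,2}\le(1+1/v)^T/m(v).
\end{equation}

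\section{Proof of Theorem 1}

Suppose first that $F$ is bounded, and put $v_*=y_*z_*$. Since
$(\eps_t-y_*)(\eps_t+z_*)\le0$, we have $\E_t\eps_t^2\le v_*$. The policy
$\tilde u_t=Z_t/(1+v_*)$ therefore has $\E Z_T^2\le(1+1/v_*)^{-T}$. Conversely,
balancing two small pieces of $F$ near its endpoints shows that $m(v)>0$ for all
$v<v_*$. Lemma~\ref{dual}(i) and \eqref{frozen} finish this case.

Now let $F$ be unbounded. The two estimates on $G_T$ were proved in Appendix A.
Theorem~\ref{policy}, proved in Appendix~\ref{app:policy}, and
Lemma~\ref{dual}(i) give $\ln(1+S_T^2)\ge(1-o(1))G_T$. It remains to construct a
stationary market in which no policy does better.

\paragraph{Step 1: a ladder of regimes.}
Fix $\eta\in(0,1/4)$ and an integer $N\ge\eta^{-2}$. In this appendix constants
may depend on $F$, $\eta$ and $N$, and $T$ is large. Choose $c_0$ with
\[
T/c_0+\int_0^1\Lambda(c_0\,\omega(q))\,dq\le G_T+1 .
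\]
Since $G_T=o(T)$, we have $c_0\to\infty$. Put $c=\omega(1-\eta)c_0$. By
monotonicity, $\Lambda(c)\le(G_T+1)/\eta$.

For $1\le j\le N$ let $q_j=j/N$ and $v_j=c\,\omega(q_j)$. Let
$\zeta=\omega(1/N)/2$. By convexity $v_{j+1}-v_j\ge2\zeta c$, so
Lemma~\ref{regime}(ii) and (iii) give
\[
\max\{|\nu_{v_j}|,\ m(c)\}\ge\zeta\,m(v_{j+1}),\qquad 1\le j<N .
\]
Let $J$ be the first $j$ with $m(c)\ge\zeta\,m(v_{j+1})$. Then $J\le N-1$,
because $v_N=c$. For $j<J$ put $\mu_j=\nu_{v_j}$. Let $\mu_J$ be a regime of
variance at least $c$ and mass at least $m(c)/2$. Define
\[
F_j=\mu_j/|\mu_j|,\qquad P_j=\zeta\,m(v_{j+1})/(2N).
\]
Every $F_j$ has variance at least $v_1$. Since $|\mu_j|\ge NP_j$,
\begin{equation}\label{budget}
\sum_{j\le J}P_jF_j\le F .
\end{equation}

For $j<J$, let $y$ and $-z$ be the means of $F_j$ conditioned on the positive
and negative half-lines. Then $y_{v_j}\le y\le y_*$ and $z_{v_j}\le z\le z_*$.
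Let $d^{(j)}(\eps)$ equal $1-1/z$ for $\eps>0$ and $1+1/y$ for $\eps<0$, and put
$\rho_j=2/(2-q_j)$. Under $F_j$, the variable $d^{(j)}$ has the law of $d$ in
Lemma~\ref{twopoint}, and $0<d^{(j)}\le C$. For $j=J$, put
$d^{(J)}(\eps)=1-\eps/\Var(F_J)$ and $\rho_J=2$.

Let $g=(1+\eta)/(2c)$. By \eqref{renyi} for $j<J$, and directly for $j=J$, we
have under $F_j$
\begin{equation}\label{factors}
\E d^{(j)}=1,\qquad \E[d^{(j)}(1+\eps)]=0,\qquad
\E|e^{-g}d^{(j)}|^{\rho_j}\le1 .
\end{equation}

\paragraph{Step 2: a stress episode.}
An episode lasts $T$ periods and starts in phase $1$. In phase $j$, shocks are
drawn independently from $F_j$. Let $M_j$ be the product of
$e^{-g}d^{(j)}(\eps)$ over the shocks drawn so far in that phase, an empty
product being $1$. For $j<J$, the episode passes to phase $j+1$ as soon as
\[
M_j^{\rho_j}\ge P_j/P_{j+1}=e^{\Delta_j},\qquad
\Delta_j=\Lambda(v_{j+2})-\Lambda(v_{j+1})\ge0 .
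\]
By \eqref{factors} and the maximal inequality for nonnegative supermartingales,
phase $j$ is reached with probability at most $P_j/P_1$.

For $j<J$ we always have $M_j\le Ce^{\Delta_j/\rho_j}$. Since
$(2-\rho_j)/\rho_j=1-q_j$, it follows that
\[
M_j^2\le C\,M_j^{\rho_j}e^{(1-q_j)\Delta_j}.
\]
The product $\prod_{j\le J}|M_j|^{\rho_j}$ is a supermartingale starting at $1$.
Hence, over any fixed initial segment of the episode, the factors $d_t$ in use
satisfy
\begin{equation}\label{second}
\ln\E\prod_td_t^2\le2gT+\sum_{j=1}^{N-2}(1-q_j)\Delta_j+C .
\end{equation}

\paragraph{Step 3: the market.}
Let $n=\lceil c\rceil$. We define a random block of $n+T$ shocks. With
probability $P_1$ the block is \emph{stressed}. It then consists of $n$
independent draws from $F_1$, followed by an episode.

Let $p_{ij}$ be the probability that the block is stressed and its $i$-th shock
is drawn from $F_j$. Then $p_{ij}\le P_j$ and $\sum_jp_{ij}=P_1$. In a block that
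is not stressed, the shocks are independent and the $i$-th has law
\[
\Big(F-\sum_jp_{ij}F_j\Big)\Big/(1-P_1).
\]
By \eqref{budget} this is a centered probability law. Every shock in the block
thus has law $F$.

Concatenate independent blocks, and place time $0$ uniformly within the first
one. The resulting sequence is strictly stationary. Let $\mathcal F_t$ contain
the position of time $0$, the types of all blocks begun by time $t$, and all
shocks before time $t$. Then \eqref{market} holds.

\paragraph{Step 4: the bound.}
Let $\Omega_0$ be the event that time $0$ is one of the first $n$ positions of a
stressed block. Then $P(\Omega_0)\ge P_1/(1+T/c)$, and $T/c=O(G_T)$.

Before the episode begins, use $d_t=1-\eps_t/\Var(F_1)$. These factors
contribute at most $(1+1/v_1)^n\le C$ to the second moment. During the episode,
use the factors of Step 2. Lemma~\ref{dual}(ii) and \eqref{second} give
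\[
\ln(1+\overline S_T^{\,2})\le\frac{(1+\eta)T}{c}+\Lambda(v_2)
+\sum_{j=1}^{N-2}(1-q_j)\Delta_j+O(\ln G_T).
\]
Summation by parts shows that
\begin{align*}
\Lambda(v_2)+\sum_{j=1}^{N-2}(1-q_j)\Delta_j
&=\frac1N\sum_{j=2}^{N-1}\Lambda(v_j)+\frac2N\Lambda(c)\\
&\le\int_0^1\Lambda(c_0\,\omega(q))\,dq+2\eta(G_T+1).
\end{align*}
Therefore
\[
\limsup_{T\to\infty}\frac{\ln(1+\overline S_T^{\,2})}{G_T}
\le\frac{1+\eta}{\omega(1-\eta)}+2\eta .
\]
Letting $\eta\to0$ proves Theorem 1. \qed

\section{Proof of Theorem 2}\label{app:policy}

We prove a pathwise one-step inequality for a potential, in the spirit of
Burkholder's method for martingale inequalities. In this appendix $C$ depends
only on $F$, and not on $\eta$, $v_0$, $B$ or $T$. Constants implied by
$O(\cdot)$ may depend on everything except $T$ and the market.

By Lemma~\ref{regime}(i), there is $M\ge1$ depending only on $F$ such that
$\max\{y_v,z_v\}\le Mv/4$ for all large $v$. Take $v_0\ge\max\{1,\sigma^2\}$ so
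large that, for all $v\ge v_0$, this bound holds, $z_v>1$, and \eqref{renyi}
holds at $(y_v,z_v)$ with relative error at most $\eta$. Note that
\begin{equation}\label{far}
\psi_s(\eps)\ge\eps^2/4\qquad\text{if }s\ge v_0\text{ and }|\eps|\ge Ms/2 .
\end{equation}
Put $\theta=C_0^2/B$. We assume $\theta\le1/4$, and twice below we require
$\theta$ to be small in terms of $F$ and $\eta$.

\paragraph{Step 1: regularity of $H_t$.}
Let $\chi=\omega^{-1}$. It is concave, with $1/C_0\le\chi'\le C_0$ and
$s\le\chi(s)\le C_0s$. With $\tau=(1-2\eta)(T-t)$, the expression minimized in
\eqref{H} equals
\[
\frac\tau c+\ell(v)+\int_v^c\big(1-\chi(s/c)\big)\ell'(s)\,ds .
\]
Its derivative in $c$ is $(R(c,v)-\tau)/c^2$, where
\[
R(c,v)=\int_v^cs\,\chi'(s/c)\,\ell'(s)\,ds .
\]
We have $R(v,v)=0$. Since $\chi''\le0$ and $s\ell'(s)\ge B$,
\[
\partial_cR\ge B/C_0,\qquad 0\le-\partial_vR\le C_0\,v\,\ell'(v).
\]
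So the minimizer $c=c_t(v)$ is the unique solution of $R(c,v)=\tau$, and it is
differentiable in $v$.

Use $\ell=\ell(v)\in\mathbb R$ as the independent variable. Then
\[
0\le\frac{dv}{d\ell}\le\theta v,\qquad 0\le\frac{dc}{d\ell}\le\theta v,\qquad
\frac{dH_t}{d\ell}=\chi(v/c)=:q\ge\frac vc .
\]
These estimates have two consequences. First,
\begin{equation}\label{mono}
H_t(v)-\lambda\ln\big(c_t(v)+v\big)\ \text{ is nondecreasing in $v$ for }
0\le\lambda\le\frac1{2\theta}.
\end{equation}
Second, $0\le s\chi'(s)\le\chi(s)$ gives $|d\ln q/d\ell|\le\theta$. Integrating,
we find that if $\Gamma>0$ and $\ell(v')=\ell(v)+\ln\Gamma$, then
\begin{equation}\label{incr}
H_t(v')-H_t(v)\ge q\,\frac{1-\Gamma^{-\theta}}{\theta},
\end{equation}
with $q$ evaluated at $v$. Directly from \eqref{H} we also have
\begin{equation}\label{sandwich}
\ell(v)\le H_t(v)\le\ell(v)+T/v,\qquad H_T=\ell .
\end{equation}

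\paragraph{Step 2: the potential.}
Let $V_t=e^{\ell(v_t)}$, kept constant from the time trading stops. By
\eqref{sandwich}, whether or not trading stops,
\begin{equation}\label{terminal}
Z_T^2\le e^{1-H^*}V_T .
\end{equation}
Define
\[
\Psi(\eps)=\sum_{s\in\mathcal G}e^{\ell(s)}\,\psi_s(\eps)/s^2 .
\]
We claim that at every time $t$ at which the policy trades,
\begin{equation}\label{onestep}
V_{t+1}\le V_t(1+\gamma_t\eps_t)+V_0+C\,\Psi(\eps_t),
\end{equation}
where $\gamma_t$ is $\mathcal F_t$-measurable and $|\gamma_t|\le C/v_t$.

Fix such a time. Write $v=v_t\le T$, $c=c_{t+1}(v)$, $q=\chi(v/c)$, $p=2/q$,
$h=H_{t+1}$, $y=y_{\bar v}$ and $z=z_{\bar v}$. Then $v/2\le\bar v\le v$ and
$v\le cq\le C_0v$. So \eqref{renyi} gives $pK\le C/v$ and $K\le C/c$. We also
have $V_t\,\psi_{\bar v}/v^2\le C\Psi$.

Using $c$ as a competitor in \eqref{H} gives $H_t(v)\le h(v)+(1-2\eta)/c$. Hence
\begin{equation}\label{basic}
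\ln Z_{t+1}^2+H^*\le h(v)+q\ln Y(\eps_t),\qquad
Y(\eps)=e^{(1-2\eta)/(cq)}\,|1-K(1+\eps)|^p .
\end{equation}
Steps 3 and 4 deduce \eqref{onestep} from this.

\paragraph{Step 3: shocks with $|\eps|\le Mv$.}
On this interval $K|1+\eps|\le C/p$. Since $p\ge2$ and $|Y(-1)-1|\le C/v$,
\[
|Y'|\le\frac Cv,\qquad 0\le Y''\le\frac C{v^2},\qquad
|Y-1|\le\frac{C(1+|\eps|)}{v}\le C .
\]
Let $\overline Y+\gamma'\eps$ be the affine function that agrees with $Y$ at
$-z$ and $y$. Then $|\gamma'|\le C/v$. The interpolation error is
$\frac12Y''(\xi)(\eps-y)(\eps+z)$ for some $\xi$ in the interval, so
\[
Y(\eps)\le\overline Y+\gamma'\eps+C\psi_{\bar v}(\eps)/v^2 .
\]
The number $\overline Y$ is the mean of $Y$ under the centered law on
$\{y,-z\}$. By \eqref{holder}, \eqref{renyi} and $\omega(q)/\bar v\ge1/c$,
\[
\overline Y\le\exp\Big(\frac{1-2\eta}{cq}-\frac{1-\eta}{cq}\Big)
\le1-\frac{\eta}{2C_0v}.
\]
Since $\eps^2\le\bar v+(y-z)\eps+\psi_{\bar v}(\eps)$, we also have
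\[
(Y-1)^2\le C\big(2v+(y-z)\eps+\psi_{\bar v}(\eps)\big)/v^2 .
\]
Consequently, for some $\eta'\in(0,1)$ depending only on $F$ and $\eta$,
\begin{equation}\label{slack}
Y+\eta'(Y-1)^2\le1+\gamma_t\eps+C\psi_{\bar v}(\eps)/v^2,
\qquad|\gamma_t|\le C/v .
\end{equation}
This defines $\gamma_t$.

Put $\Gamma=(1-\theta\ln Y)^{-1/\theta}$, with $\Gamma=0$ if $Y=0$. For
$Y\in[1/2,C]$ and small $\theta$, we have $|\Gamma-Y|\le C\theta(Y-1)^2$. On
$[0,1/2]$, $\Gamma$ is increasing in $Y$ and converges pointwise to $Y$ as
$\theta\to0$, so it converges uniformly. For small $\theta$, therefore,
\[
\Gamma\le Y+\eta'(Y-1)^2 .
\]
By construction $(1-\Gamma^{-\theta})/\theta=\ln Y$. So \eqref{incr},
\eqref{basic} and the definition of $v_{t+1}$ give
$V_{t+1}\le\max\{V_0,\Gamma V_t\}$. This also holds if $Y=0$, since then
$Z_{t+1}=0$. With \eqref{slack}, it proves \eqref{onestep}.

\paragraph{Step 4: shocks with $|\eps|>Mv$.}
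By \eqref{far}, $V_t|\gamma_t\eps|\le C\Psi(\eps)$. It therefore suffices to
show that $V_{t+1}\le V_0+C\Psi(\eps)$. Since $|\eps|\ge1$ and $c\ge1$,
\eqref{basic} gives
\begin{equation}\label{jump}
\ln Z_{t+1}^2+H^*\le h(v)+2\ln(1+C|\eps|/c).
\end{equation}
Put $v'=2|\eps|/M>2v$.

Suppose $v'\le T$. By \eqref{mono} and Bernoulli's inequality,
\[
h(v')-h(v)\ge\frac1{2\theta}\ln\frac{c+v'}{c+v}
\ge\frac1{2\theta}\ln\Big(1+\frac{|\eps|}{2Mc}\Big)
\ge2\ln\Big(1+\frac{|\eps|}{8\theta Mc}\Big).
\]
For small $\theta$, \eqref{jump} then implies $v_{t+1}\le v'$. Let $s$ be the
largest grid point not exceeding $v'$. By \eqref{far},
$\psi_s(\eps)/s^2\ge M^2/16$. Hence
$V_{t+1}\le e^{\ell(s)+1}\le C\Psi(\eps)$.

Suppose $v'>T$. By \eqref{mono} with $\lambda=0$ and $\lambda=2$, and by
\eqref{sandwich},
\[
e^{h(v)}\le e^{\ell(T)+1},\qquad
\frac{e^{h(v)}}{c^2}\le\frac{4e^{h(v)}}{(c+v)^2}\le\frac{e^{\ell(T)+1}}{T^2}.
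\]
If $v_{t+1}>v_0$, then $\ell(v_{t+1})\le h(v_{t+1})=\ln Z_{t+1}^2+H^*$. So
\eqref{jump} gives
\[
V_{t+1}\le V_0+Ce^{\ell(T)}\eps^2/T^2\le V_0+C\Psi(\eps),
\]
where we used \eqref{far} at the largest grid point. This completes the proof of
\eqref{onestep}.

\paragraph{Step 5: expectations.}
While the policy trades, $V_t\gamma_t$ is bounded, so the linear term in
\eqref{onestep} has mean zero in every market. The mean of $\Psi(\eps_t)$
depends only on $F$. Since $e^{\ell(s)}\le s^B/m(s)$, Lemma~\ref{regime}(ii)
gives
\[
\E\Psi(\eps_t)\le\sum_{s\in\mathcal G}s^{B-1}\le|\mathcal G|\,T^{B-1}.
\]
Here $|\mathcal G|\le1+B\ln T+G_T/\eta=O(G_T)$, and $V_0=O(1)$. Summing
\eqref{onestep} and using \eqref{terminal}, we obtain
\begin{equation}\label{almost}
\sup_P\E Z_T^2=O\big(G_T\,T^Be^{-H^*}\big).
\end{equation}

It remains to bound $H^*$ from below. We have
$\eta T/c+B\ln c\ge B\ln T-O(1)$ for all $c>0$, and $\int_0^1\ln\omega$ is
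finite. Hence
\[
H^*\ge B\ln T-O(1)+\inf_{c>0}\Big\{\frac{(1-3\eta)T}{c}
+\int_0^1\tilde\Lambda(c\,\omega(q))\,dq\Big\}.
\]
Given $c$, put $c'=(1-\eta)\,\omega(1-\eta)\,c$. If $\Lambda(c')\ge G_T/\eta$,
the integral over $[1-\eta,1]$ alone is at least $G_T$. Otherwise
$\tilde\Lambda(c\,\omega(q))\ge\Lambda(c'\omega(q))$ for all $q$, and the
expression in braces is at least $(1-3\eta)(c'/c)\,G_T$. In both cases it is at
least $(1-C\eta)G_T$. Substituting in \eqref{almost} and using $G_T\to\infty$
proves Theorem 2. \qed

\section{Proof of Theorem 3}\label{app:power}

Here constants may depend on $F$, $a$, $a_0$ and $k$.

\paragraph{Step 1: the order of $m$.}
Let $y,z>0$ and $yz=v$. Two bounds hold for any $F$. First, a regime supported
outside $(-z,y)$ has variance at least $v$, so its mass is a lower bound for
$m(v)$. Second,
\[
v\,m(2v)\le\int\big((\eps-y)(\eps+z)\big)_+\,dF .
\]
Both follow by integrating $(\eps-y)(\eps+z)$ against a regime.

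Reflecting $F$ does not change $m$, so assume that the right tail has index
$\alpha$. If $\beta<\infty$, take $y=v^{(\beta-1)/(\alpha+\beta-2)}$ and
$z=v/y$, with $v$ large. Then
\[
z\le y,\qquad y^{1-\alpha}=z^{1-\beta},\qquad z^{-\beta}=v^{-\kappa}.
\]
The restrictions of $F$ to $(y,\infty)$ and $(-\infty,-z)$ have absolute first
moments of the same order. Scaling one of them by a factor bounded away from
zero gives a regime of mass $\asymp v^{-\kappa}$. The integral in the second
bound is at most
\[
C\big(y^{2-\alpha}+z^{2-\beta}+yz^{1-\beta}\big)\le Cv^{1-\kappa}.
\]

If $\beta=\infty$, use $z=z_*/2$ in the first bound. Scaling down the left piece
gives a regime of mass $\asymp\int_{(y,\infty)}\eps\,dF\asymp v^{1-\alpha}$. Use
$z=z_*$ in the second bound. For large $v$ the integral is then at most
$\int_{(y,\infty)}\eps^2\,dF\le Cv^{2-\alpha}$.

In all cases $m(v)\asymp v^{-\kappa}$. Taking $v$ proportional to $T$ in
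\eqref{frozen} gives $\overline S_T^{\,2}\le CT^\kappa$.

\paragraph{Step 2: a pathwise bound for Algorithm 1.}
Let $\bar\eps_j$ be the average shock in block $j$, and put
$D=(2/a_0)\max_{0\le j\le k}|\bar\eps_j|$. Since $|\hat a-a|\le|\bar\eps_0|$ and
$\hat a\ge a_0$, the number $\xi_j=1-(a+\bar\eps_j)/\hat a$ satisfies
$|\xi_j|\le D$.

Write $[Z]$ for $Z$ clipped to $[-1,1]$. Block $j$ changes the gap from $Z$ to
$(Z-[Z])+[Z]\xi_j$. Thus $|Z_T|\le D^k$ if $D\le1$, and $|Z_T|\le1+kD$ always.
With $\Phi(x)=\min\{x^{2k},x^2\}$, this gives
\begin{equation}\label{path}
Z_T^2\le C\sum_{j=0}^k\Phi(|\bar\eps_j|).
\end{equation}

\paragraph{Step 3: the block averages.}
We use Theorem 21.1 of Burkholder (1973). Let $\Phi$ be continuous and
nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le A\Phi(x)$. Then any martingale
differences $X_t$ satisfy
\[
\E\,\Phi\Big(\Big|\sum_tX_t\Big|\Big)\le
C_A\,\E\,\Phi\Big(\Big(\sum_t\E_tX_t^2\Big)^{1/2}\Big)
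+C_A\,\E\,\Phi\big(\max_t|X_t|\big).
\]
Apply this to $X_t=\eps_t/n$ over one block.

Put $\sigma_t^2=\E_t\eps_t^2$. If the event $\{\sigma_t^2\ge v\}$ has positive
probability, the law of $\eps_t$ restricted to it is a regime of variance at
least $v$. Hence, in every market,
\[
P(\sigma_t^2\ge v)\le m(v)\le Cv^{-\kappa}.
\]
Let $\varphi(x)=x^k$ on $[0,1]$ and $\varphi(x)=1+k(x-1)$ for $x>1$. This
function is convex, and $\Phi(\sqrt x)\le\varphi(x)$. By Jensen's inequality,
the first expectation on the right is at most
\[
\max_t\E\,\varphi(\sigma_t^2/n)\le
Cn^{-\kappa}\int_0^\infty\varphi'(x)\,x^{-\kappa}\,dx .
\]
The integral is finite because $1<\kappa<k$. The second expectation is at most
\[
n\,\E\,\Phi(|\eps_0|/n)\le Cn^{1-\alpha}\int_0^\infty\Phi'(x)\,x^{-\alpha}\,dx .
\]
This integral is finite because $2<\alpha\le2\kappa<2k$. Since
$\alpha-1\ge\kappa$, \eqref{path} yields $\sup_P\E Z_T^2\le CT^{-\kappa}$.
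Lemma~\ref{dual}(i) and Step 1 now prove Theorem 3. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Burkholder, D.~L. (1973). Distribution function inequalities for
martingales. \emph{Annals of Probability}, 1, 19--42.
\item \v Cern\'y, A. and Kallsen, J. (2007). On the structure of general
mean-variance hedging strategies. \emph{Annals of Probability}, 35, 1479--1531.
\item Cont, R. (2001). Empirical properties of asset returns: stylized facts and
statistical issues. \emph{Quantitative Finance}, 1, 223--236.
\item Cui, X., Li, X., Shi, Y. and Zhao, S. (2023). Discrete-time mean-variance
strategy based on reinforcement learning. arXiv:2312.15385.
\item Fan, X., Grama, I. and Liu, Q. (2012). Large deviation exponential
inequalities for supermartingales. \emph{Electronic Communications in
Probability}, 17. arXiv:1111.1407.
\item Hansen, L.~P. and Jagannathan, R. (1991). Implications of security market
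data for models of dynamic economies. \emph{Journal of Political Economy}, 99,
225--262.
\item Huang, Y., Jia, Y. and Zhou, X.~Y. (2024). Mean-variance portfolio
selection by continuous-time reinforcement learning: algorithms, regret
analysis, and empirical study. arXiv:2412.16175.
\item Ismail, A. and Pham, H. (2019). Robust Markowitz mean-variance portfolio
selection under ambiguous covariance matrix. \emph{Mathematical Finance}, 29,
174--207.
\item Kardaras, C. and Robertson, S. (2021). Ergodic robust maximization of
asymptotic growth. \emph{Annals of Applied Probability}, 31, 1787--1819.
\item Lesigne, E. and Voln\'y, D. (2001). Large deviations for martingales.
\emph{Stochastic Processes and their Applications}, 96, 143--159.
\item Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection:
multiperiod mean-variance formulation. \emph{Mathematical Finance}, 10,
387--406.
\item Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance}, 7,
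77--91.
\item Pham, H., Wei, X. and Zhou, C. (2022). Portfolio diversification and model
uncertainty: a robust dynamic mean-variance approach. \emph{Mathematical
Finance}, 32, 349--404.
\item Pinelis, I. (2009). Optimal two-value zero-mean disintegration of
zero-mean random variables. \emph{Electronic Journal of Probability}, 14,
663--727.
\item Schweizer, M. (1995). Variance-optimal hedging in discrete time.
\emph{Mathematics of Operations Research}, 20, 1--32.
\item Wang, H. and Zhou, X.~Y. (2020). Continuous-time mean-variance portfolio
selection: a reinforcement learning framework. \emph{Mathematical Finance}, 30,
1273--1308.
\item Zhou, X.~Y. and Li, D. (2000). Continuous-time mean-variance portfolio
selection: a stochastic LQ framework. \emph{Applied Mathematics and
Optimization}, 42, 19--33.
\end{list}

\end{document}
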